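# Semi-Supervised Learning beyond Both Baselines: Hidden Orientations and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-supervised method has two natural competitors. Supervised learning discards the unlabelled sample, and unsupervised learning uses labels only to name its clusters. Ţifrea, Yüce, Sanyal and Yang asked whether the minimax rates of both can be improved at once, and proved that they cannot for two symmetric Gaussian classes.

We show that a third class changes the answer. For $K$ classes whose means form a well-conditioned simplex of scale $s\le1$ in $\mathbb R^d$, we determine the minimax risk from $n$ labelled and $N$ unlabelled points. Apart from an exponential term for naming the clusters, both the squared error and the excess cross-entropy have order

$$
s^2\wedge\left\{\frac{dK}{n+Ns^2/K}+\frac{K(K-2)}{n+Ns^4/K}\right\},
$$

with universal constants. The second fraction is the cost of orienting the simplex within its span, which unlabelled data reveal only at cubic order.

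The largest improvement over the better baseline is a factor of order $\min\{d/K,\,1+(K-2)/(ds^2)\}$. For bounded means with no separation assumption, the largest improvement in excess misclassification risk is of order $\sqrt d$, except when there are two balanced classes. With many classes at constant separation, semi-supervised learning can be consistent while both baselines have loss bounded away from zero.

## 1 Introduction

Unlabelled data can save labels in a simple way. If they determine the mixture components, a few labels suffice to name them. Such a saving does not show that the two samples need to be combined in learning the decision boundary.

Ţifrea et al. (2023) therefore asked whether semi-supervised learning can improve on supervised and unsupervised learning simultaneously. They studied the classes $\mathcal N(\pm\theta,I_d)$ with $\|\theta\|=s\le1$. Under mild sample-size conditions, the optimal error, on the squared scale, is

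$$
s^2\wedge\frac{d}{n+Ns^2}. \tag{1.1}
$$

Choosing the better baseline attains this rate, so combining the samples can improve only constants. Their theorem leaves the question open beyond this model.

Our starting point comes from dictionary learning. Peng (2026) studied atoms that form a small simplex of scale $s$. Second-order invariants determine its shape. Its orientation first appears in a cubic invariant, with information of order $Ns^6$, and a second sample can supply the missing orientation.

Class means have the same structure, and labels act as the second sample. High dimension makes the division useful. The span of the means has many coordinates but is visible in second moments. The orientation has few coordinates but is much harder to see without labels. The relevant information budgets are

$$
I_1=\frac{ns^2}{K},\qquad I_2=\frac{Ns^4}{K^2},\qquad I_3=\frac{Ns^6}{K^2}. \tag{1.2}
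$$

Accurate learning requires three gates to open:

$$
\underbrace{I_1+I_2\gg d}_{\text{span and shape}},\qquad
\underbrace{I_1+I_3\gg K-2}_{\text{orientation}},\qquad
\underbrace{I_1\gtrsim\log K}_{\text{class names}}. \tag{1.3}
$$

Both baselines are beaten when unlabelled points open the first gate and labelled points open the second.

**Contributions.**

**C1.** We determine the Hellinger and Kullback–Leibler geometry of the unlabelled experiment for well-conditioned simplices, with constants independent of $d$ and $K$.

**C2.** We derive minimax upper and lower bounds in $n,N,d,K,s$ for estimation and cross-entropy, and for misclassification at fixed $K$. They determine the order of the largest gain over both baselines.

**C3.** We determine the semi-supervised minimax classification rate for arbitrary bounded means, with equal or unknown class probabilities. Only two balanced classes fail to give an unbounded gain.

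**C4.** We show that a gap persists at any fixed separation when many classes share a low-dimensional span.

Section 2 gives the smallest example, and Section 3 compares it with earlier work. Sections 4–6 present the model, the estimator and the theorems. Section 7 explains the rates, and the appendices contain the proofs.

## 2 A three-class thought experiment

Place three means at the vertices of an equilateral triangle of radius $s$, in an unknown plane of $\mathbb R^d$. The covariance of the features reveals the plane. Turning the triangle within the plane changes neither the mean nor the covariance. The sample requirements are as follows.

| Feature | With labels | Without labels |
|---|---|---|
| The plane | $n\gg d/s^2$ | $N\gg d/s^4$ |
| The angle, given the plane | $n\gg1/s^2$ | $N\gg1/s^6$ |
| The names, given the vertices | $n\gg1/s^2$ | not identifiable |

Take $s=1/d$, $n=d^3$ and $N=d^6$. The labels cannot locate the plane accurately, and the unlabelled points cannot locate the angle. Each baseline has squared error of order $s^2$, as does the estimate zero. Projecting the class averages onto the principal plane of the unlabelled sample gives error of order $s^2/d$.

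For two balanced classes, the middle row disappears. A centred segment has no continuous rotation within its own line.

## 3 Related work and problem boundary

### 3.1 Saving labels versus beating both baselines

Castelli and Cover (1995) and Ratsaby and Venkatesh (1995) quantified the value of labels when unlabelled data determine the mixture. Rigollet (2007), Singh, Nowak and Zhu (2008), and Göpfert et al. (2019) studied improvements over supervised rates under structural assumptions. If the feature distribution does not identify the class regions, an unsupervised baseline fails automatically. Gaussian mixtures are identifiable, so that explanation is unavailable here.

### 3.2 Constant or computational gains versus statistical rates

The closest result is (1.1), which our rate recovers at $K=2$. Lelarge and Miolane (2019) computed the limiting Bayes risk for two classes when the sample sizes are proportional to the dimension. Azar and Nadler (2024) found a simultaneous advantage for sparse two-class mixtures. Their comparison with unsupervised learning concerns efficient algorithms and rests on the low-degree conjecture. Our lower bounds are unconditional and apply to all estimators.

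### 3.3 Unlabelled moment geometry versus the joint experiment

Spectral projection for mixtures is due to Vempala and Wang (2004). Hsu and Kakade (2013) recovered spherical mixtures from moments through order three. The relation between moment order and weak-signal information was developed by Bandeira, Niles-Weed and Rigollet (2020), Fan et al. (2023), and Balanov, Bendory and Edidin (2026). Fan et al. also treat rotating polygons.

Doss et al. (2023) separated the costs of dimension and collision in unsupervised estimation. Hundrieser et al. (2025) obtained the exponent $1/(2K)$ for uniform planar mixtures. Regev and Vijayaraghavan (2017) proved superpolynomial unsupervised lower bounds at separation $o(\sqrt{\log K})$. The unsupervised parts of Theorems 6.4 and 6.5 adapt these ideas to our losses.

From Peng (2026) we take the shape–orientation decomposition, the simplex cubic, and the addition of orientation information from two samples. That paper works in fixed dimension and inverts the cubic by compactness. We need an explicit inverse that is uniform in $K$. A related division of work appears in semi-blind channel estimation, where pilots determine a rotation left by whitening (Jagannatham and Rao, 2006).

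The contribution here is the joint minimax theory and the resulting separation from both baselines. We know of no earlier unconditional rate separation of this kind for Gaussian mixtures.

## 4 Problem formulation and baselines

### 4.1 Independent labelled and unlabelled samples

Let $K\ge2$ and $d\ge\max(2,K-1)$. The model is

$$
X=\mu_Y+Z,\qquad Z\sim\mathcal N(0,I_d),
$$

with $Y$ independent of $Z$ and, unless stated otherwise, uniform on $[K]$. We observe $n\ge1$ copies of $(X,Y)$ and $N\ge0$ further copies of $X$, all independent. Write $M=[\mu_1,\ldots,\mu_K]$ and let $P_M$ be the law of $X$.

Unsubscripted norms are Euclidean or Frobenius, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants are universal unless a dependence is indicated.

### 4.2 The simplex shell

Put $H=I_K-\mathbf 1\mathbf 1^\top/K$. For $0<s\le1$, define

$$
\Theta_s=\{M:\ s^2H\preceq M^\top M\preceq4s^2H\}.
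$$

The means sum to zero, have norm at most $2s$, and are at least $\sqrt2\,s$ apart. Call $M$ *regular* if $M^\top M=s^2H$. For $K=2$, the regular matrices give the symmetric model in (1.1), up to a constant rescaling of $s$.

We use the invariants and the matching distance

$$
G_j(M)=\sum_k\mu_k^{\otimes j},\qquad D(M,M')=\min_\Pi\|M-M'\Pi\|,
$$

where $\Pi$ ranges over permutation matrices. The orientation group and its cubic are

$$
\mathcal O=\{R\in O(K):R\mathbf 1=\mathbf 1\},\qquad T_R=G_3(HR).
$$

### 4.3 Losses and the gain

Let $q^M(x)$ be the conditional law of $Y$ given $X=x$, and $f_M$ the Bayes classifier. The three losses are

$$
\ell(\widehat M,M)=\frac{\|\widehat M-M\|^2}{K},\qquad
\mathcal L_M(q)=\mathbb E\,\mathrm{KL}\big(q^M(X)\,\|\,q(X)\big),
$$

$$
\mathcal E_M(f)=\mathbb P\{f(X)\ne Y\}-\mathbb P\{f_M(X)\ne Y\}.
$$

For a given loss and parameter class, let $\mathsf{SSL}(n,N)$ be the minimax expected loss, and put $\mathsf{SL}(n)=\mathsf{SSL}(n,0)$. Let $\mathsf{UL}(N)$ be the minimax expected loss from $N$ unlabelled points when an oracle permutes the output labels optimally. This oracle is at least as good as any rule that uses labelled data to choose the permutation. The gain is

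$$
\Gamma(n,N)=\frac{\min\{\mathsf{SL}(n),\mathsf{UL}(n+N)\}}{\mathsf{SSL}(n,N)}.
$$

Thus the unsupervised baseline also receives the features of the labelled points.

## 5 A shape–orientation construction

The orientation step uses a finite family of cubic statistics.

**Lemma 5.1 (A norming family).** *For $K\ge3$ there is a set $\mathcal W$ of at most $e^{CK^2}$ symmetric unit tensors such that*

$$
\max_{W\in\mathcal W}|\langle W,T_R-T_{R'}\rangle|\ge\tfrac12\|T_R-T_{R'}\|\qquad(R,R'\in\mathcal O).
$$

Let $\mathrm{He}_j$ be the Hermite tensor, normalized so that $\mathbb E\,\mathrm{He}_j(\mu+Z)=\mu^{\otimes j}$.

**Step 1. Class averages.** Let $\widetilde M$ contain the labelled class averages, with a zero column for an empty class.

**Step 2. Shape.** Compute the second-moment matrix $\widehat\Sigma$ from half of the unlabelled sample. Let $\widehat Q$ project onto its leading $K-1$ eigenvectors. Clip the corresponding eigenvalues of $K(\widehat\Sigma-I_d)$ to $[s^2,4s^2]$ and set the others to zero. Factor the result as $\widehat L\widehat L^\top$ with $\widehat L\in\Theta_s$.

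**Step 3. Orientation.** If $K=2$, put $\widehat R=I$. Otherwise divide the other half into $B$ equal blocks, discarding any remainder, where $B$ is the least odd integer above $\max(4,\log|\mathcal W|)$. Let $\widehat m_W$ be the median of the block averages of

$$
K\big\langle W,(\widehat L^+)^{\otimes3}\mathrm{He}_3(X)\big\rangle, \tag{5.1}
$$

where $\widehat L^+$ is the pseudoinverse. Choose $\widehat R\in\mathcal O$ to minimize $\max_W|\langle W,T_R\rangle-\widehat m_W|$.

**Step 4. Names.** Replace each column of $\widetilde M$ by the nearest column of $\widehat L\widehat R$. Call the result $M^\dagger$.

**Step 5. Output.** Use $\widetilde M$ if $I_1\ge I_2$. Use $\widehat Q\widetilde M$ if $K\ge3$ and $I_3<I_1<I_2$. Otherwise use $M^\dagger$. Project each column onto the ball of radius $2s$, and predict by plugging in the resulting means.

If $N<C_0dK$, for a sufficiently large universal $C_0$, the estimates that use unlabelled data are replaced by a fixed member of $\Theta_s$.

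**Proposition 5.2 (Errors of the candidate estimates).** *On $\Theta_s$, $\mathbb E\ell(\widetilde M,M)\le Cs^2d/I_1$. If $N\ge C_0dK$, then also*

$$
\mathbb E\ell(\widehat Q\widetilde M,M)\le Cs^2\Big(\frac d{I_2}+\frac K{I_1}\Big), \tag{5.2}
$$

$$
\frac1K\mathbb ED^2(\widehat L\widehat R,M)\le Cs^2\Big(\frac d{I_2}+\frac{K-2}{I_3}\Big), \tag{5.3}
$$

$$
\mathbb E\ell(M^\dagger,M)\le Cs^2\Big(\frac d{I_2}+\frac{K-2}{I_3}+Ke^{-I_1/11}\Big). \tag{5.4}
$$

## 6 Main results

### 6.1 Unlabelled geometry with universal constants

**Theorem 6.1 (Shape and orientation information).** *For $M,M'\in\Theta_s$, put $\Delta_j=\|G_j(M)-G_j(M')\|$. Then*

$$
D(M,M')\le C\big(s^{-1}\Delta_2+s^{-2}\Delta_3\big), \tag{6.1}
$$

*and*

$$
h^2(P_M,P_{M'})\asymp\mathrm{KL}(P_M\|P_{M'})\asymp\frac{\Delta_2^2+s^4D^2(M,M')}{K^2}. \tag{6.2}
$$

**What the result gives.** For a given displacement of the means, rotating within their span produces less information than moving the span, by a factor of order $s^2$. Labelled observations are equally informative about both.

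### 6.2 The three-gate minimax rate

Define

$$
\Psi_\gamma=1\wedge\left\{\frac d{I_1+I_2}+\frac{K-2}{I_1+I_3}+Ke^{-\gamma I_1}\right\}.
$$

**Theorem 6.2 (Minimax risks on the shell).** *On $\Theta_s$, for either $\ell$ or $\mathcal L$,*

$$
cs^2\Psi_6\le\mathsf{SSL}(n,N)\le Cs^2\Psi_{1/11}, \tag{6.3}
$$

$$
\mathsf{SL}(n)\asymp s^2\Big(1\wedge\frac d{I_1}\Big),\qquad
\mathsf{UL}(N)\asymp s^2\left\{1\wedge\Big(\frac d{I_2}+\frac{K-2}{I_3}\Big)\right\}\quad(N\ge1). \tag{6.4}
$$

*For $\mathcal E$, the same statements hold with the prefactor $s^2$ replaced by $s$ and constants depending only on $K$. All lower bounds hold already for regular matrices.*

**Corollary 6.3 (The largest gain).** *For each of the three losses, with the same convention on constants,*

$$
\sup_{n,N}\Gamma(n,N)\asymp\min\left\{\frac dK,\ 1+\frac{K-2}{ds^2}\right\}.
$$

*The estimate $\widehat Q\widetilde M$ attains this order when $N=\lceil nd/s^2\rceil$ and $n$ is large.*

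**What the result gives.** An unbounded gain is possible exactly when $K\ge3$ and $K\ll d\ll K/s^2$. Principal components followed by class averages suffice to obtain it.

### 6.3 Removing the separation assumption

**Theorem 6.4 (Arbitrary bounded means).** *Let the means range freely over the unit ball. Let the class probabilities be either all equal or unknown and at least $1/(2K)$. For the loss $\mathcal E$, with constants depending only on $K$, both models satisfy*

$$
\mathsf{SSL}(n,N)\asymp\frac1{\sqrt n}+\min\left\{1,\sqrt{\frac dn},\Big(\frac dN\Big)^{1/4}\right\},\qquad
\mathsf{SL}(n)\asymp1\wedge\sqrt{\frac dn}. \tag{6.5}
$$

*For equal probabilities and $N\ge1$,*

$$
\mathsf{UL}(N)\asymp1\wedge\left\{\Big(\frac dN\Big)^{1/4}+N^{-1/(2K)}\right\}. \tag{6.6}
$$

*For unknown probabilities, $\mathsf{UL}(N)$ is at least this large, and for $K=2$ it is also at least $cN^{-1/8}$.*

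*Consequently, $\sup_{n,N}\Gamma\asymp1$ for two balanced classes, and $\sup_{n,N}\Gamma\asymp\sqrt d$ in every other case. The latter order is attained whenever $n\ge d^4$ and $N=dn^2$.*

**What the result gives.** The improvement appears in ordinary worst-case classification risk, with no supplied scale or geometry. Among these models, the balanced two-class case is the only exception.

### 6.4 A gap at constant separation

**Theorem 6.5 (Both baselines can be inconsistent).** *Fix $\lambda\ge1$ and $\kappa\ge3$. Put*

$$
r=2\lceil\tfrac14\log_2d\rceil,\qquad K=2^{r/2},\qquad n=d,\qquad N=\lceil d^\kappa\rceil.
$$

*Consider all balanced models whose means have norm at most $2\lambda$, are at least $\lambda$ apart, and span at most $r$ dimensions. For either $\ell$ or $\mathcal L$ and all sufficiently large $d$,*

$$
\min\{\mathsf{SL}(n),\mathsf{UL}(n+N)\}\ge c_\lambda,\qquad
\mathsf{SSL}(n,N)\le C_\lambda d^{-3/4}\log d.
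$$

**What the result gives.** The means need not approach one another. With many classes, orientation can be hidden from every unlabelled sample of polynomial size.

## 7 Why the rates arise

### 7.1 Why the two samples are complementary

A labelled point sees a change in the means directly. An unlabelled point sees changes in the tensors $G_j/K$. Moving the span changes $G_2$, whereas the rotation $M\mapsto MR$ first changes $G_3$. Apart from naming, the semi-supervised risk is a sum of two costs, each paid by the better sample. Either baseline must pay both costs from one sample.

### 7.2 Why the constants do not deteriorate

For every $R\in\mathcal O$,

$$
\|T_R-T_I\|^2=2\Big(K-\sum_{i,j}R_{ij}^3\Big).
$$

The right side controls the squared distance from $R$ to a permutation, row by row. This gives a global inverse without a compactness constant.

### 7.3 Why the three gates are necessary

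The lower bounds move a regular simplex in three ways. They tilt its span, rotate it within its span, and permute its vertices. These motions produce the three terms in $\Psi_\gamma$. Any good predictor can be converted into an estimate of a regular simplex, so the bounds also cover predictors outside the Gaussian model.

## 8 Discussion

Combining labelled and unlabelled data improves on both baselines when the unlabelled sample is much more informative about some parameter directions than about others. The symmetric two-class model has no such imbalance. A third class creates it, as does an unknown class probability.

**Scope.** The noise covariance is known. The switching rule uses $s$, although the estimator for (6.5) does not. The constants in the naming exponent in (6.3) are not matched, and this does not affect Corollary 6.3. Dependence on $K$ is determined for estimation and cross-entropy, but not for misclassification.

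**Computation.** The estimator that achieves the gains runs in polynomial time in all parameters. Step 3 is needed only where the unsupervised rate is already optimal. We do not claim that it is efficient as $K$ grows.

**Outlook.** An unknown common covariance would conceal the span from second moments and calls for a different analysis. It also remains to determine whether computational restrictions enlarge the region where both baselines are beaten.

## Appendix A. Complete proofs of the main results

Equations labelled (S1.x) and (S2.x) are established in the technical appendices.

### A.1 Proof of Theorem 6.1

**A multilinear bound.** For matrices with $K$ columns, write $[A_1,\ldots,A_j]=\sum_kA_1e_k\otimes\cdots\otimes A_je_k$. If every factor except $A_i$ is the identity, this tensor has norm $\|A_i\|$ for $j\ge2$. Applying the other matrices in their slots gives

$$
\|[A_1,\ldots,A_j]\|\le\|A_i\|\prod_{l\ne i}\|A_l\|_{\rm op}. \tag{A.1}
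$$

By telescoping, if $A$ and $A'$ have operator norm at most $\rho$, then

$$
\|G_j(A)-G_j(A')\|\le j\rho^{j-1}\|A-A'\|. \tag{A.2}
$$

**Shape.** We use the standard Procrustes argument (compare Tu et al., 2016). Regard $M$ and $M'$ as maps on $\mathbf 1^\perp$. By polar decomposition, choose $R\in\mathcal O$ such that $M'^\top MR$ is symmetric positive semidefinite.

Put $S=M'+MR$ and $F=M'-MR$. Then $S^\top F$ is symmetric and $S^\top S\succeq2s^2I$ on $\mathbf 1^\perp$. Since $M'M'^\top-MM^\top=(SF^\top+FS^\top)/2$,

$$
\Delta_2^2=\tfrac12\operatorname{tr}(S^\top SF^\top F)+\tfrac12\operatorname{tr}\{(S^\top F)^2\}\ge s^2\|M'-MR\|^2. \tag{A.3}
$$

**Orientation.** For any $R\in\mathcal O$, we have $\sum R_{ij}=\sum R_{ij}^2=K$. Hence

$$
\langle T_R,T_I\rangle=\sum_{i,j}(R_{ij}-1/K)^3=\sum_{i,j}R_{ij}^3-3+2/K.
$$

Also $\|T_R\|=\|T_I\|$. With $m_i=\max_jR_{ij}$, it follows that

$$
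\|T_R-T_I\|^2=2\Big(K-\sum_{i,j}R_{ij}^3\Big)\ge2\sum_i(1-m_i).
$$

Rows with $m_i>1/\sqrt2$ attain their maxima in distinct columns. Extend this assignment to a permutation $\Pi$. Such a row contributes $2(1-m_i)$ to $\|R-\Pi\|^2$. Any other row contributes at most $4\le14(1-m_i)$. Orthogonal invariance now gives, for all $R,R'\in\mathcal O$,

$$
\min_\Pi\|R-R'\Pi\|^2\le7\|T_R-T_{R'}\|^2. \tag{A.4}
$$

Take $R$ from (A.3). Since $G_3(MR)=M^{\otimes3}T_R$ and $T_R\in(\mathbf 1^\perp)^{\otimes3}$, inequality (A.2) yields

$$
s^3\|T_R-T_I\|\le\|G_3(MR)-G_3(M)\|\le\Delta_3+12s\Delta_2.
$$

Moreover, $D(M,M')\le\Delta_2/s+2\sqrt7\,s\|T_R-T_I\|$. This proves (6.1).

**Divergences.** We have $G_1=0$ on the shell, and (A.2) gives $\Delta_j\le j(2s)^{j-1}D$. Thus (S1.1) implies

$$
\mathrm{KL}(P_M\|P_{M'})\le\frac{e^2}{K^2}\sum_{j\ge2}\frac{\Delta_j^2}{j!}\le C\,\frac{\Delta_2^2+s^4D^2}{K^2}.
$$

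Conversely, Cauchy–Schwarz gives

$$
|\mathbb E_Pg-\mathbb E_Qg|\le h(P,Q)\{2\mathbb E_Pg^2+2\mathbb E_Qg^2\}^{1/2}.
$$

Apply this to $g=\langle W,\mathrm{He}_j\rangle$ for symmetric unit $W$ and $j=2,3$. By (S1.2), $\Delta_2+\Delta_3\le CKh(P_M,P_{M'})$. Together with (6.1), $s\le1$ and $h^2\le\mathrm{KL}$, this proves (6.2). ∎

### A.2 Proofs of Lemma 5.1 and Proposition 5.2

**The norming family.** Suppose $T_R\ne T_{R'}$. Permuting the columns of $R'$ leaves $T_{R'}$ unchanged, so we may assume that $\Pi=I$ is optimal in (A.4). Put $V=HR$, $V'=HR'$ and $F=(V-V')/\|T_R-T_{R'}\|$. Then $\|F\|\le\sqrt7$, and

$$
\frac{T_R-T_{R'}}{\|T_R-T_{R'}\|}=[F,V,V]+[V',F,V]+[V',V',F].
$$

Give $F$ the Frobenius norm and $V,V'$ the operator norm. These triples lie in a ball of universal radius in a normed space of dimension $3K^2$. By (A.1), the displayed map has a universal Lipschitz constant there.

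The volume bound for covering numbers therefore gives a $1/2$-net of the normalized differences, drawn from that set, with at most $e^{CK^2}$ members. A unit tensor has inner product at least $1/2$ with any unit tensor within distance $1/2$. This proves the lemma.

**Shape and labelled averages.** Put $\varepsilon=\|\widehat\Sigma-I_d-MM^\top/K\|_{\rm op}$. By Weyl's inequality, Step 2 changes each eigenvalue by at most $K\varepsilon$. Hence $\widehat L\widehat L^\top-MM^\top$ has operator norm at most $2K\varepsilon$ and rank at most $2K$. By (A.3) and (S1.3), some $R_*\in\mathcal O$ satisfies

$$
a:=\|M-\widehat LR_*\|,\qquad \frac{\mathbb Ea^2}K\le\frac{8K^2\,\mathbb E\varepsilon^2}{s^2}\le Cs^2\frac d{I_2}. \tag{A.5}
$$

In particular, $\|(I-\widehat Q)M\|\le a$. Applying (S1.4) with the identity and with $\widehat Q$ proves the bound for $\widetilde M$ and (5.2).

**Unlabelled orientation.** For $K=2$, the group $\mathcal O$ consists of permutations, so (A.5) proves (5.3).

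Let $K\ge3$ and condition on the first half of the sample. By (S1.2), the statistic (5.1) has mean $m_W=\langle W,G_3(\widehat L^+M)\rangle$ and variance at most $\sigma^2=CK^2s^{-6}$. We have $\|\widehat L^+M\|_{\rm op}\le2$ and $\|\widehat L^+M-HR_*\|\le a/s$. Thus (A.2) gives

$$
|m_W-\langle W,T_{R_*}\rangle|\le12a/s.
$$

Since $N\ge C_0dK\ge C_0K^2/2$, each block has size $m\ge cN/K^2$. Put $\xi=\max_W|\widehat m_W-m_W|$. A deviating median requires at least half of the blocks to deviate. Chebyshev's inequality and a union bound give the usual median-of-means estimate

$$
\mathbb P\{\xi>t\sigma/\sqrt m\}\le|\mathcal W|\,2^Bt^{-B}\le(2e/t)^B\qquad(t\ge1).
$$

As $B\ge5$, integration gives $\mathbb E\xi^2\le CK^4/(Ns^6)$.

The minimizing property of $\widehat R$ and Lemma 5.1 imply $\|T_{\widehat R}-T_{R_*}\|\le4(\xi+12a/s)$. By (A.4), $D(\widehat L\widehat R,M)\le C(a+s\xi)$. This proves (5.3), because $K\le3(K-2)$.

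**Names.** Condition on the unlabelled sample. Align the columns $\nu_k$ of $\widehat L\widehat R\in\Theta_s$ optimally with $M$, and put $\delta_k=\|\nu_k-\mu_k\|$. If $\delta_k>s/4$, the squared error of column $k$ of $M^\dagger$ is at most $16s^2\le256\delta_k^2$.

Otherwise, choosing a given $\nu_j\ne\nu_k$ requires the noise in the class average to exceed $s/\sqrt2-s/4$ in one fixed direction. Given the class size $n_k$, this has probability at most $e^{-n_ks^2/10}$, a bound that also holds for $n_k=0$. Finally,

$$
\mathbb Ee^{-n_ks^2/10}\le\exp\{-n(1-e^{-s^2/10})/K\}\le e^{-I_1/11}.
$$

The conditional risk is therefore at most $256D^2/K+16s^2Ke^{-I_1/11}$. This proves (5.4). ∎

### A.3 Proof of Theorem 6.2

**Upper bounds for $\ell$.** The final projection cannot increase the loss and bounds it by $16s^2$. This handles the unlabelled estimates when $N<C_0dK$, since then $d/I_2\ge1/C_0$.

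In the remaining cases, apply Proposition 5.2 to the branch selected in Step 5. Each denominator used in that branch is at least half the corresponding sum in $\Psi_{1/11}$. This gives the upper bound in (6.3). The bounds for $\widetilde M$ and $\widehat L\widehat R$ give those in (6.4).

**Lower bounds for span and orientation.** Put $r=K-1$. Fix a regular $M_0$ supported on the first $r$ coordinates. Then $M_0M_0^\top=s^2Q_0$, where $Q_0$ projects onto those coordinates.

For either family in Lemma S2.1, set $M_\Omega=e^{\eta\Omega}M_0$ with $\eta\le1/8$. These matrices are regular, and distinct members have $\ell\asymp\eta^2s^2$. Corresponding columns are within $s/4$, so $D$ equals the Frobenius distance on each family. The labelled sample contributes exactly $n\ell/2$ to their divergence.

For $K\ge3$, use the rotating family. Here $\Delta_2=0$, so (6.2) bounds the joint divergence by $C\eta^2K(I_1+I_3)$. The logarithm of the family size is at least $cK(K-2)$. Choose $\eta^2=c\{1\wedge(K-2)/(I_1+I_3)\}$. The testing bound of Section S2 gives risk at least

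$$
cs^2\Big(1\wedge\frac{K-2}{I_1+I_3}\Big). \tag{A.6}
$$

For $d\ge2r$, use the tilting family. By (A.2) and (6.2), the joint divergence is at most $C\eta^2K(I_1+I_2)$. The logarithm of the family size is at least $cdK$. The same argument gives

$$
cs^2\Big(1\wedge\frac d{I_1+I_2}\Big). \tag{A.7}
$$

If $d<2r$, then $K\ge3$ and $d\le4(K-2)$. In that case (A.7) follows from (A.6), since $I_3\le I_2$.

Both arguments apply to the loss $D^2/K$ and allow $n=0$. They therefore also prove the lower bounds in (6.4).

**Lower bound for names.** All column permutations of $M_0$ have the same unlabelled law. First allow independent swaps within $\lfloor K/2\rfloor$ disjoint pairs. One swap has squared Frobenius size $4s^2$ and labelled divergence $2I_1$.

Under the uniform prior, each swap is misidentified with probability at least $e^{-2I_1}/4$, even if the others are revealed. Decode each pair of estimated columns by the nearer alternative. An error costs at least $s^2$ in squared norm, so the risk is at least

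$$
s^2e^{-2I_1}/12. \tag{A.8}
$$

This is at least $cs^2Ke^{-6I_1}$ if $K<30$ or $I_1\ge\frac14\log K$.

In the remaining case, draw a uniform permutation of all columns. Comparison with the labelled law at $M=0$ bounds its mutual information with the data by $KI_1/2\le\frac K8\log K$.

Decode each estimated column by its nearest vertex, and put $m=\lceil K/2\rceil$. A fixed decoding agrees with a uniform permutation in at least $m$ places with probability at most $\binom Km(K-m)!/K!=1/m!$. For $K\ge30$, we have $\log m!\ge\frac K4\log K$. Fano's inequality bounds the probability of at least $m$ correct columns by

$$
\frac{\frac K8\log K+\log2}{\frac K4\log K}<0.6.
$$

Each wrong column costs at least $s^2/2$, so the risk is at least $cs^2$. In all cases it is at least $cs^2(1\wedge Ke^{-6I_1})$. Together with (A.6) and (A.7), this proves (6.3) for $\ell$.

**Cross-entropy.** The chain rule for divergence gives

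$$
\mathcal L_M(q^{\widehat M})\le\ell(\widehat M,M)/2, \tag{A.9}
$$

which transfers the upper bounds.

For the converse, define

$$
\varrho^2(q,q')=\mathbb E\sum_k\big(\sqrt{q_k(Z)}-\sqrt{q'_k(Z)}\big)^2.
$$

For regular $M$, Jensen's inequality bounds the density of $P_M$ below by $e^{-1/2}$ times the standard Gaussian density. Hence $\mathcal L_M(q)\ge e^{-1/2}\varrho^2(q,q^M)$. Equal norms and centring also give

$$
q_k^M(z)=\frac{e^{\langle\mu_k,z\rangle}}{\sum_je^{\langle\mu_j,z\rangle}}\le\frac{e^{\langle\mu_k,z\rangle}}K.
$$

The number $\beta=\mathbb E[q_1^M(Z)q_2^M(Z)]$ is the same for all regular $M$. Two applications of Jensen's inequality give $K^2\beta\ge\exp\{2\mathbb E\log(Kq_1^M(Z))\}\ge e^{-1}$. Gaussian integration by parts gives

$$
\mathbb E[Zq_k^M(Z)]=\beta\sum_j(\mu_k-\mu_j)=\beta K\mu_k.
$$

For regular $M,M'$, Cauchy–Schwarz and the bound on $q_k^M$ now yield

$$
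\beta K\|M-M'\|^2=\mathbb E\sum_k(q_k^M-q_k^{M'})(Z)\langle\mu_k-\mu_k',Z\rangle
\le C\varrho(q^M,q^{M'})\frac{\|M-M'\|}{\sqrt K}.
$$

Thus $\ell(M,M')\le C\varrho^2(q^M,q^{M'})$.

Given a predictor $q$, choose a regular $\widehat M$ minimizing $\varrho(q,q^{\widehat M})$. The triangle inequality gives $\ell(\widehat M,M)\le C\mathcal L_M(q)$ for every regular $M$. This includes all column permutations of $M$, so the oracle lower bounds transfer as well.

**Misclassification: upper bound.** Let the columns of $\widehat M$ have norm at most $2$, and put $\delta=\|\widehat M-M\|$. Write $\varphi_j$ for the density of $\mathcal N(\mu_j,I_d)$. For $j\ne k$, let $g=\log(\varphi_j/\varphi_k)$ and let $\widehat g$ be its plug-in version.

Where $f_M=j$ and $f_{\widehat M}=k$, we have $0\le g\le|g-\widehat g|$ and $\varphi_j-\varphi_k\le g\varphi_j$. Under $\varphi_j$, the variables $g$ and $g-\widehat g$ are jointly Gaussian, with $\operatorname{Var}g\ge s^2$ and $\mathbb E(g-\widehat g)^2\le C\delta^2$. Applying (S1.5) and summing over pairs gives

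$$
\mathcal E_M(f_{\widehat M})\le C_K\delta^2/s.
$$

**Misclassification: lower bound.** Let $M=sU$ be regular. For a classifier $f$, define $W_f=\mathbb E[Ze_{f(Z)}^\top]$. Simplex symmetry gives $W_{f_M}=b_KU$, where

$$
b_K=\frac{\mathbb E\max_k\langle u_k,Z\rangle}{K-1}>0
$$

depends only on $K$.

Let $g(Z)$ now denote the gap between the two largest values of $\langle u_k,Z\rangle$. Let $F$ be the event $f(Z)\ne f_M(Z)$, and put $\epsilon=\mathbb E[(1\wedge g)\mathbf 1_F]$. The largest value is nonnegative, so

$$
\mathcal E_M(f)=\frac{e^{-\|\mu_1\|^2/2}}K\,\mathbb E\big[e^{\max_k\langle\mu_k,Z\rangle}-e^{\langle\mu_{f(Z)},Z\rangle}\big]\ge c_Ks\epsilon.
$$

For a unit vector $v$, put $A=\langle v,Z\rangle$. For $\tau>0$, split according to whether $\tau|A|\le1\wedge g$, $\tau|A|>1$, or $\tau|A|>g$. In the last case apply (S1.5) to each difference $\langle u_j-u_k,Z\rangle$. This gives

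$$
\mathbb E[|A|\mathbf 1_F]\le\epsilon/\tau+\tau+C_K\tau.
$$

Optimizing $\tau$ bounds every column of $W_f-W_{f_M}$ by $C_K\sqrt\epsilon$. Therefore $\widehat M=sW_f/b_K$ satisfies $\ell(\widehat M,M)\le C_Ks\,\mathcal E_M(f)$ for every regular $M$. All the lower bounds transfer. ∎

### A.4 Proof of Corollary 6.3

Divide the risks by their prefactor, and put $b=(K-2)/(ds^2)$. Then $(K-2)/I_3=bd/I_2$.

If $I_1\ge I_2$, Theorem 6.2 gives $\mathsf{SSL}\gtrsim\mathsf{SL}$. If $I_1<I_2$ and either $K=2$ or $I_1\le I_3$, it gives $\mathsf{SSL}\gtrsim\mathsf{UL}(N)\ge\mathsf{UL}(n+N)$. In the remaining case,

$$
\mathsf{SSL}\gtrsim1\wedge\Big(\frac d{I_2}+\frac K{I_1}\Big),\qquad
\mathsf{SL}\lesssim1\wedge\frac d{I_1},\qquad
\mathsf{UL}(n+N)\lesssim1\wedge\frac{(1+b)d}{I_2}.
$$

Since $d/K\ge1/2$, these bounds show that $\Gamma\lesssim\min(d/K,1+b)$.

Conversely, take $N=\lceil nd/s^2\rceil$. Then $n+N\asymp N$ and $d/I_2\asymp K/I_1$. For large $n$, the two baselines have orders $d/I_1$ and $(1+b)K/I_1$. By (5.2), the projected averages have risk $O(K/I_1)$. ∎

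### A.5 Proof of Theorem 6.4

Constants in this proof may depend on $K$. Write $w_k$ for the class probabilities.

**Semi-supervised and supervised rates.** A plug-in classifier has excess risk at most the sum of the $L^1$ errors of its weighted class densities. Therefore

$$
\mathcal E\le\sum_k\big(|\widehat w_k-w_k|+\|\widehat\mu_k-\mu_k\|\big). \tag{A.10}
$$

Class frequencies and averages give the rate $\sqrt{d/n}$.

For $N\ge2d$, let $Q$ project onto the leading $\min(K,d)$ eigenvectors of $\widehat\Sigma$. Put $\Sigma=I_d+\sum_kw_k\mu_k\mu_k^\top$. Weyl's inequality gives

$$
w_k\|(I-Q)\mu_k\|^2\le\|(I-Q)(\Sigma-I_d)(I-Q)\|_{\rm op}\le2\|\widehat\Sigma-\Sigma\|_{\rm op}. \tag{A.11}
$$

By (S1.3), (S1.4) and (A.10), the projected averages give the rate $(d/N)^{1/4}+n^{-1/2}$. Together with $\mathcal E\le1$, this proves the upper bounds in (6.5).

For the lower bounds, apply Theorem 6.2 to regular matrices, first with $s=n^{-1/2}$ and then with $s=\min\{1,\sqrt{d/n},(d/N)^{1/4}\}$. In both cases $\Psi_6\ge c$.

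**The balanced unsupervised upper bound.** We may assume $N\ge2d$. Project the second half of the sample by $Q$. Hermite averages estimate $G_j(QM)$ for $j\le K$ with expected error $O(N^{-1/2})$. Fit these tensors by least squares over $K$ points in the unit ball of the range of $Q$.

Suppose that two such configurations have their first $K$ tensors within $\epsilon$. A union bound over random directions in the range of $Q$ provides a unit vector $v$ with

$$
|\langle v,\mu_j-\mu_k'\rangle|\ge c\|\mu_j-\mu_k'\|\quad\text{for all }j,k.
$$

By Newton's identities, the monic polynomials whose roots are the two sets of projections have coefficients within $C\epsilon$. Ostrowski's theorem states that two monic polynomials of degree $K$, with roots in the unit disc and coefficients within $\delta$, have roots that can be paired within $C_K\delta^{1/K}$ (Ostrowski, 1966, Appendix A).

Thus $D\le C\epsilon^{1/K}$. Jensen's inequality, (A.10) and (A.11) prove the upper bound in (6.6).

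**Unsupervised lower bounds.** The term $1\wedge(d/N)^{1/4}$ follows from (6.4) with this value of $s$.

For the other terms, we use pairs of models together with two sets of Gaussian measure at least $c$, having these properties:

- The first model has the same Bayes label on both sets, while the second has different Bayes labels on them.
- On both sets and in both models, a wrong label costs at least $cs$ times the standard Gaussian density.

Whichever two oracle permutations are used, the required outputs conflict on one of the sets. The two oracle losses therefore sum to at least $cs$.

For equal probabilities, take the planar means

$$
\mu_k=s\big(\cos(2\pi k/K+\phi),\ \sin(2\pi k/K+\phi)\big),\qquad\phi\in\{0,\pi/K\}.
$$

A trigonometric polynomial of degree below $K$ has the same average on both sets of angles. The moments below order $K$ therefore agree, and (S1.1) bounds the divergence by $Cs^{2K}$.

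The Bayes regions are sectors, and each sector of the first model overlaps two sectors of the second. Cylinders over fixed closed discs inside these overlaps have the required properties. Taking $s=cN^{-1/(2K)}$ completes (6.6).

For two classes with unknown probabilities, take $s\le1/4$ and put the means on the first coordinate axis:

$$
w_1=\frac{1+s}2,\quad w_2=\frac{1-s}2,\qquad\mu_1=s(1-s),\quad\mu_2=-s(1+s).
$$

Compare this model with its reflection. Both mixing measures are centred, and their even moments agree. An odd moment of order $j\ge3$ has absolute value at most $2^js^{j+1}$. By (S1.1), the divergence is at most $Cs^8$.

The two log posterior odds are $2s(\tau\pm x_1)$, where $\tau=s^2+s^{-1}\operatorname{artanh}s\in[1,1.1]$. The slabs $|x_1|\le1/2$ and $2\le x_1\le3$ have the required properties. Take $s=cN^{-1/8}$.

**Gains.** Equation (6.5) always gives $\Gamma\le C\sqrt d$. Outside the balanced two-class case, $\mathsf{UL}(N)\ge cN^{-1/6}$. If $n\ge d^4$ and $N=dn^2$, both baselines are therefore at least $c\sqrt{d/n}$, while $\mathsf{SSL}\asymp n^{-1/2}$.

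For two balanced classes, (6.5) and (6.6) give $\Gamma\le C$, with $\Gamma\asymp1$ at $N=0$. ∎

### A.6 Proof of Theorem 6.5

**Upper bound.** Let $Q$ project onto the leading $r$ eigenvectors of $\widehat\Sigma$. The matrix in the middle of (A.11) has rank at most $r$ and obeys the same operator-norm bound. Taking its trace and using (S1.3) and (S1.4) gives

$$
\mathbb E\ell(Q\widetilde M,M)\le C_\lambda\big(r\sqrt{d/N}+Kr/n\big)\le C_\lambda d^{-3/4}\log d.
$$

Inequality (A.9) gives the same bound for $\mathcal L$.

**The configuration.** We use the Gilbert–Varshamov argument. At most $2^{0.47r}$ binary vectors have weight at most $r/10$. A fixed nonzero vector belongs to a uniform $r/2$-dimensional subspace of $\mathbb F_2^r$ with probability at most $2^{-r/2}$. The same is true for the dual subspace.

For large $r$, there is therefore a linear code $\mathcal C$ with $K$ words whose distance and dual distance both exceed $r/10$. The same count gives a vector $y$ at distance greater than $r/10$ from $\mathcal C$.

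Let $V$ have columns $2\lambda r^{-1/2}(-1)^c$, for $c\in\mathcal C$, in the first $r$ coordinates. Define $V'$ in the same way from $\mathcal C+y$. Distinct columns within or across these matrices have squared distance at least $1.6\lambda^2$. Both matrices are admissible, and $D^2(V,V')/K\ge1.6\lambda^2$.

**Lower bounds for $\ell$.** By the dual distance, any set of at most $r/10$ coordinates is uniformly distributed under either mixing measure. Their moments through that order agree with those of the uniform measure on the scaled cube. Hence (S1.1) gives

$$
\mathrm{KL}(P_V\|P_{V'})\le4e^{2\lambda^2}\sum_{j>r/10}\frac{(2\lambda)^{2j}}{j!}=o(d^{-\kappa}).
$$

The two-point testing bound proves the claim for $\mathsf{UL}$.

For $\mathsf{SL}$, apply the tilting family to $V$ with $\eta=1/8$. Since $VV^\top/K=4\lambda^2Q_0/r$, distinct members have $\ell\asymp\lambda^2$. Their labelled divergence is $O(\lambda^2d)$, whereas the logarithm of the family size is at least $cdr$. The testing bound applies for large $d$.

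**Lower bounds for $\mathcal L$.** Every mixture just used is an orthogonal image of $P_V$. The expansion used for (S1.1) gives

$$
\chi^2\big(P_V\,\|\,\mathcal N(0,I_d)\big)\le\cosh(4\lambda^2/r)^r-1+\sum_{j>r/10}\frac{(2\lambda)^{2j}}{j!}=o(1).
$$

Thus their marginal Hellinger distances tend to zero uniformly. Their joint laws $\overline P_M$ of $(X,Y)$ satisfy

$$
h^2(\overline P_M,\overline P_{M'})=\frac2K\sum_k\big(1-e^{-\|\mu_k-\mu_k'\|^2/8}\big)\ge c_\lambda\ell(M,M').
$$

For any predictor $q$, apply the triangle inequality through the joint laws with marginals $P_M,P_{M'}$ and conditional law $q$:

$$
h(\overline P_M,\overline P_{M'})\le\sqrt{\mathcal L_M(q)}+h(P_M,P_{M'})+\sqrt{\mathcal L_{M'}(q)}.
$$

No predictor can therefore have loss below a small constant at two members of either family. For $V,V'$, this remains true after arbitrary column permutations. The same testing bounds finish the proof. ∎

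## Technical appendices

### Technical detail S1: Gaussian estimates

**Moment expansion.** Let $P,P'$ be Gaussian location mixtures with centred mixing measures supported in a ball of radius $\rho$ about zero. Let $m_j,m_j'$ be the moment tensors of those measures. Then

$$
\mathrm{KL}(P\|P')\le e^{\rho^2/2}\sum_{j\ge1}\frac{\|m_j-m_j'\|^2}{j!}. \tag{S1.1}
$$

Indeed, Jensen's inequality gives $p'\ge e^{-\rho^2/2}\varphi$, where $\varphi$ is the standard Gaussian density. Hence $\mathrm{KL}\le\chi^2\le e^{\rho^2/2}\int(p-p')^2/\varphi$. Now expand the identity $\int\varphi(x-\mu)\varphi(x-\mu')/\varphi(x)\,dx=e^{\langle\mu,\mu'\rangle}$.

**Hermite statistics.** For symmetric $W$ and $\|\mu\|\le2$, the Hermite translation formula and orthogonality give

$$
\mathbb E\langle W,\mathrm{He}_j(\mu+Z)\rangle^2=\sum_{i=0}^j\binom ji^2i!\,\|W[\mu^{\otimes(j-i)}]\|^2\le C_j\|W\|^2. \tag{S1.2}
$$

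**Second moments.** Suppose the means have norm at most $\rho$. Every unit linear functional of $X$ then has sub-Gaussian norm at most $C_\rho$. For $m$ observations, the standard covariance bound (Vershynin, 2018, Section 4.7) states that

$$
\|\widehat\Sigma-\mathbb EXX^\top\|_{\rm op}\le C_\rho\big\{\sqrt{(d+t)/m}+(d+t)/m\big\}
$$

with probability at least $1-2e^{-t}$. For $m\ge d$, integration gives

$$
\mathbb E\|\widehat\Sigma-\mathbb EXX^\top\|_{\rm op}^2\le C_\rho d/m. \tag{S1.3}
$$

**Class averages.** Let $Q$ be a projector of rank $p$, independent of the labelled sample. Given $n_k\ge1$, the projected class average has mean squared error $p/n_k$. For $n_k=0$, the squared error is at most $\rho^2$. Since $\mathbb E(n_k+1)^{-1}\le(nw_k)^{-1}$,

$$
\mathbb E\|Q(\widetilde\mu_k-\mu_k)\|^2\le\frac{2p+\rho^2}{nw_k}. \tag{S1.4}
$$

**A strip bound.** If $A,B$ are jointly Gaussian, $\mathbb EA^2\le1$ and $\operatorname{Var}B\ge1$, then

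$$
\mathbb E\big[|A|\,\mathbf 1\{|B|\le\tau|A|\}\big]\le C\tau\qquad(\tau>0). \tag{S1.5}
$$

Represent both as affine functions of a standard Gaussian vector $z\in\mathbb R^2$. On the annulus $l-1\le\|z\|<l$, we have $|A|\le l+1$. The event there lies in a strip of width at most $2\tau(l+1)$. Its contribution is at most $4\tau l(l+1)^2e^{-(l-1)^2/2}$. Sum over $l\ge1$.

### Technical detail S2: testing and rotation packings

We use the following standard consequence of the two-point and Fano inequalities (Tsybakov, 2009, Chapter 2). Suppose that $J\ge2$ parameters have pairwise sample divergences at most $\frac14\log J$, and no decision has loss below $\delta$ at two of them. Then the minimax risk is at least $c\delta$. For two equally likely hypotheses, every test has error probability at least $e^{-\mathrm{KL}}/4$.

**Lemma S2.1 (Two rotation families).** *Let $Q_0$ project onto the first $r$ coordinates of $\mathbb R^d$. There are families of skew matrices of operator norm at most one, each of size $J\ge2$, as follows:*

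1. *If $d\ge2r$, a tilting family with $\log J\ge cdr$.*
2. *If $r\ge2$, a rotating family supported on the leading $r\times r$ block, with $\log J\ge cr(r-1)$.*

*For distinct members of either family and $0<\eta\le1/8$,*

$$
\|e^{\eta\Omega}-e^{\eta\Omega'}\|_{\rm op}\le2\eta,\qquad
c\eta^2r\le\|(e^{\eta\Omega}-e^{\eta\Omega'})Q_0\|^2\le4\eta^2r. \tag{S2.1}
$$

*Proof.* In the first case, fill the lower-left $(d-r)\times r$ block of a matrix $B$ with independent signs, and put $p=d$. In the second, fill the strict lower triangle of the leading block, and put $p=r$. All other entries are zero. Let $m$ be the number of signs.

For a universal $C$, we have $\|B-B^\top\|_{\rm op}\le C\sqrt p$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Among these sign patterns, extend an antipodal pair to a maximal set with Hamming distances greater than $m/4$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ has probability at most $e^{-m/8}$. Thus $J\ge\max(2,e^{m/8}/2)$, and $\log J\ge m/16$.

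Set $\Omega=(B-B^\top)/(C\sqrt p)$. Distinct members satisfy $\|\Omega-\Omega'\|^2\ge cm/p\ge c'r$ and $\|(\Omega-\Omega')Q_0\|\ge\|\Omega-\Omega'\|/\sqrt2$. The exponential series gives

$$
\|e^{\eta\Omega}-e^{\eta\Omega'}-\eta(\Omega-\Omega')\|\le(e^\eta-1)\,\eta\|\Omega-\Omega'\|.
$$

Since $e^{1/8}-1<1/\sqrt2$, the lower bound follows. The upper bounds follow from $\|e^{\eta\Omega}-I\|_{\rm op}\le\eta$ and $\operatorname{rank}Q_0=r$. ∎

## References

Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. *NeurIPS*.

Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

Castelli, V. and Cover, T. M. (1995). On the exponential value of labeled samples. *Pattern Recognition Letters* 16.

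Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51.

Fan, Z., Sun, Y., Wang, T. and Wu, Y. (2023). Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Communications on Pure and Applied Mathematics* 76.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? *COLT*.

Hsu, D. and Kakade, S. M. (2013). Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions. *ITCS*.

Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

Jagannatham, A. K. and Rao, B. D. (2006). Whitening-rotation-based semi-blind MIMO channel estimation. *IEEE Transactions on Signal Processing* 54.

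Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *IEEE CAMSAP*.

Ostrowski, A. M. (1966). *Solution of Equations and Systems of Equations*, 2nd ed. Academic Press.

Peng, G.-J. (2026). Honest physical-support inference after latent dictionary learning: Collision singularities and minimax resolution. arXiv:2607.16813.

Ratsaby, J. and Venkatesh, S. S. (1995). Learning from a mixture of labeled and unlabeled examples with parametric side information. *COLT*.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. *FOCS*.

Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *Journal of Machine Learning Research* 8.

Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: Now it helps, now it doesn't. *NIPS*.

Ţifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*.

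Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences* 68.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
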